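# Exact Sampling of BNS OU Stochastic Volatility Models from the Increments of an Unknown Subordinator, with Extensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulation of the Barndorff-Nielsen and Shephard (BNS) volatility model reduces to sampling an increment of a subordinator jointly with an exponentially weighted integral of the same path. James (2006) showed that this pair is tractable for the Gamma process. We ask whether it can be sampled exactly when the subordinator is unknown and is accessible only through independent draws of its increments. It can. One explicit algorithm, using almost surely finitely many increments, works for every driftless subordinator. We then decide the same question for all analytic vector-valued kernels. For infinite activity subordinators such an algorithm always exists. For all subordinators it exists exactly when the range of the kernel lies on a line, which singles out the Ornstein–Uhlenbeck (OU) and Dykstra–Laud models among moving averages. With jumps of both signs it exists for no nonconstant kernel. Finally, no algorithm for the BNS pair is exact with finite expected cost for every subordinator.

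*Keywords and phrases.* Ballot theorem, Bernoulli factory, Dirichlet mean, exact sampling, Ornstein–Uhlenbeck process, stochastic volatility.

**Contents.** 1 Introduction. 2 Preliminaries. 3 Exact sampling of the BNS pair. 4 General kernels. 5 What is special about positive OU models. 6 The cost of not knowing the subordinator. 7 Examples.

## 1 Introduction

In the model of Barndorff-Nielsen and Shephard (2001), the instantaneous variance solves $dv(t)=-\lambda v(t)dt+dZ(\lambda t)$, where $Z$ is a subordinator. Given $v$, returns over periods of length $\Delta$ are independent Normal variables with variances $\tau_i=\int_{(i-1)\Delta}^{i\Delta}v(s)ds$. With $a=\lambda\Delta$,

$$v(i\Delta)=e^{-a}v((i-1)\Delta)+Y_i,\qquad \lambda\tau_i=(1-e^{-a})v((i-1)\Delta)+T_i-Y_i,$$

where the $(T_i,Y_i)$ are iid copies of

$$(T,Y)=\Big(Z(a),\ \int_0^a e^{-(a-s)}Z(ds)\Big).\tag{1}$$

Given $v(0)$, exact copies of (1) therefore yield exact returns and nonnegative unbiased estimates of the likelihood.

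James (2006) observed that when $Z$ is a Gamma process, $Y/T$ is a Dirichlet process mean independent of $T$. With the double CFTP method of Devroye and James (2011), this became the exact scheme of James, Kim and Zhang (2013). Those authors note that the argument does not extend to Generalized Gamma Convolutions (GGC).

For tempered stable models, Kawai and Masuda (2011) and Qu, Dassios and Zhao (2021) sample the transitions of $v$ exactly, which requires $Y$ alone. Hu, He, Kwok and Zhang (2026) review the remaining difficulty of joint simulation. As far as we know, the published exact methods for the pair treat compound Poisson and Gamma processes. All these methods rely on the form of the Lévy measure.

Two comments in James (2006) suggest a different question. One is that series methods fail when the Lévy density is unavailable. The other, in his section 3.8, is that tractability depends on the OU kernel as well as on the Gamma law. Suppose then that we have a routine producing copies of $Z(h)$ for any $h$ we choose, and know nothing else about $Z$. *Can (1) be sampled exactly from finitely many calls to this routine, and for which other kernels is this possible?*

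Finitely many increments determine neither the integral nor the law of $Z$, so one might expect a negative answer. The question is a Lévy process analogue of the Bernoulli factory problem of Keane and O'Brien (1994), where the unknown is the bias of a coin. See also Nacu and Peres (2005) and, for an unknown finite set, Duvignau (2026). Here the unknown is an entire Lévy measure.

### 1.1 Proposal and outline

Section 3 gives an explicit sampler of (1) that is exact for every subordinator. It rests on wrapping the path around a circle, after which the logarithm of the weighted integral has an occupation density taking values in $a^{-1}\{0,1,2,\dots\}$.

Sections 4 and 5 treat $(Z(a),\int_0^a g\,dZ)$ for any nonconstant analytic $g:[0,a]\to\mathbb R^d$. Theorems 4.1 and 5.1 give the following classification.

| Class containing the unknown $Z$ | One exact sampler for the whole class |
|---|---|
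| infinite activity subordinators | exists for every $g$ |
| all subordinators | exists if and only if $g([0,a])$ lies on a line |
| differences of independent subordinators | exists for no $g$ |

Section 6 shows that a sampler of (1) valid for all subordinators cannot always have finite expected cost. It also gives moment bounds for our sampler, and a version with finite expected cost when bridges can be drawn and the small jumps are not too active. Section 7 contains examples.

**Remark 1.** As in the BNS setting, subordinators have no drift and no killing. Their Lévy exponent is $\psi(\omega)=\int_0^\infty(1-e^{-\omega x})\rho(dx)$, and infinite activity means that $\rho$ is infinite. We use the customary model of exact real arithmetic (Devroye, 1986).

## 2 Preliminaries

### 2.1 Samplers

A *kernel* is a nonconstant function $g:[0,a]\to\mathbb R^d$ that is real analytic on a neighbourhood of $[0,a]$. Its *rank* is the dimension of the affine hull of its range. Write $Z(g)=\int_0^a g\,dZ$ and $T=Z(a)$.

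A *sampler* is a sequential procedure with its own random seed. At each step it either stops and returns an output, or makes a *call*: it chooses $h>0$ and receives a fresh independent copy of $Z(h)$. Its decisions are Borel functions of the seed and of earlier answers, and these functions do not depend on the law of $Z$. We may realize the answers as increments of one path over consecutive intervals. Let $N$ be the number of calls.

A sampler is *universal* for $g$ over a class if, for each $Z$ in the class, $N<\infty$ almost surely and the output has the law of $(T,Z(g))$.

The samplers we construct first call $Z(a)$ and return zero if the answer is zero. Otherwise they discard that answer and sample the conditional law given $T>0$. They do so using *$n$-grids*, which are vectors of $n$ increments of length $a/n$, redrawn until their sum is positive. We write $\mathbb E^+$ for expectation given $T>0$.

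### 2.2 Jumps and mean functionals

On $\{T>0\}$, write the ranked jumps of $Z$ in $(0,a]$ as $Tp_1\ge Tp_2\ge\cdots$, so that $\sum p_i=1$. Given $(T,p)$, the jump times $U_i$ may be taken iid uniform. Thus

$$Z(g)=TM_p,\qquad M_p=\sum_i p_i\,g(U_i).\tag{2}$$

For a Gamma process, $M_p$ is a Dirichlet mean. See Pitman (2018) for such means in general.

### 2.3 The linear Bernoulli factory

Section 4 uses the following result of Keane and O'Brien (1994); Huber (2016) gives an efficient version. For given $C>1$ and $\epsilon\in(0,1)$, there is an almost surely terminating algorithm that turns iid Bernoulli$(\pi)$ variables into one Bernoulli$(C\pi)$ variable, for every unknown $\pi$ with $C\pi\le1-\epsilon$.

## 3 Exact sampling of the BNS pair

### 3.1 A level crossing identity

Fix a path with $T>0$. Extend the measure $Z(ds)$ from $(0,a]$ to $\mathbb R$ with period $a$, and set

$$x(u)=\log\int_{(u-a,u]}e^{-(u-s)}Z(ds),\qquad A(u)=x(u)+u.$$

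Then $x(0)=x(a)=\log Y$. By periodicity, for $s<t$,

$$e^{A(t)}-e^{A(s)}=(1-e^{-a})\int_{(s,t]}e^{y}Z(dy).$$

Since $Z$ is purely atomic, $A$ is nondecreasing with $A'=0$ almost everywhere. Hence $x'=-1$ almost everywhere, whatever the Lévy measure. Also, for $I=(s,t]\subset(0,a]$,

$$0\le A(t)-A(s)\le e^{2a}Z(I)/T.\tag{3}$$

A *dyadic interval of level $k$* is one of the $2^k$ equal subintervals $(s,t]$ of $(0,a]$. For a dyadic $I=(s,t]$ with midpoint $r$, define

$$D_I=[x(t),x(s)),\qquad B_I=[x(s)\vee x(t),\,x(r))\ \cup\ [x(r),\,x(s)\wedge x(t)),$$

where $[b,c)$ is empty if $b\ge c$. At most one of the two parts of $B_I$ is nonempty. Put $\mathcal N=\sum_I1_{B_I}$, the sum running over all dyadic intervals.

**Proposition 3.1.** *Let $Z$ be any nonzero subordinator.*

*(i) For each path with $T>0$, if $U$ is uniform on $(0,a)$, then $x(U)$ has density $\mathcal N/a$.*

*(ii) For bounded Borel $\phi$,*

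$$\mathbb E^+\phi(T,Y)=\frac1a\,\mathbb E^+\int\phi(T,e^w)\,\mathcal N(w)\,dw.$$

*Proof.* Let $I'$ and $I''$ be the halves of $I$. Checking which of $x(s),x(r),x(t)$ exceed a given level shows that

$$1_{D_{I'}}+1_{D_{I''}}-1_{D_I}=1_{B_I}.$$

Since $D_{(0,a]}$ is empty, any partition $\mathcal P$ obtained from $(0,a]$ by finitely many bisections satisfies

$$\sum_{I\text{ bisected}}1_{B_I}=\sum_{I\in\mathcal P}1_{D_I}.\tag{4}$$

Let $\phi\ge0$ be bounded and continuous, and let $I_k(u)$ be the interval of level $k$ containing $u$. By (4),

$$\sum_{\text{level}(I)<k}\int_{B_I}\phi=\int_0^a\Big(\frac1{|I_k(u)|}\int_{D_{I_k(u)}}\phi\Big)du.$$

We have $|D_I|\le|I|$ because $A$ is nondecreasing, so the integrand is bounded. It tends to $\phi(x(u))$ wherever $x'(u)=-1$. Letting $k\to\infty$ gives $\int\phi\,\mathcal N=\int_0^a\phi(x(u))du$, which is (i).

A cyclic shift of $(0,a]$ preserves the law of $Z(ds)$ and fixes $T$. So $(T,x(u))$ has the law of $(T,\log Y)$ for each $u$. Averaging over $u$ gives (ii). ∎

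**Remark 2.** The use of cyclic shifts comes from the ballot theorem (Takács, 1967; Kallenberg, 1999). The relation between occupation densities and downcrossings is familiar in storage theory (Brill and Posner, 1977). By (ii), $Y/T$ has density $(ay)^{-1}\mathbb E^+\mathcal N(\log(Ty))$. In the Gamma case, the density that James (2006) writes with dilogarithms is thus his log-uniform base density multiplied by a mean number of downcrossings.

### 3.2 The algorithm

Increments do not reveal $x$, but they bracket it, and brackets suffice to certify a crossing.

Let $\mathcal P$ be a partition as in (4), and suppose the masses of its cells are known. For an endpoint $u$ of a cell, define $\underline x(u)\le x(u)\le\overline x(u)$ by replacing the weight $e^{-(u-s)}$ with its infimum or supremum on each periodically extended cell. For each bisected $I=(s,t]$ with midpoint $r$, put

$$\underline B_I=[\overline x(s)\vee\overline x(t),\,\underline x(r))\ \cup\ [\overline x(r),\,\underline x(s)\wedge\underline x(t))\ \subset\ B_I.$$

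Define

$$\ell_{\mathcal P}=\frac1a\sum_{I\text{ bisected}}1_{\underline B_I},\qquad m_{\mathcal P}=\int\ell_{\mathcal P}\le1.$$

Refining $\mathcal P$ narrows the brackets and so increases the step function $\ell_{\mathcal P}$.

Write $\ell_k$ and $m_k$ when $\mathcal P$ consists of all intervals of level $k$, so that $\ell_0=0$. If their masses are $z_1,\dots,z_n$, with $n=2^k$, $h=a/n$ and indices taken modulo $n$, then

$$\underline x(jh)=\log\sum_{i=0}^{n-1}e^{-(i+1)h}z_{j-i},\qquad \overline x(jh)=\underline x(jh)+h.$$

The brackets shrink to points, so

$$\ell_k\uparrow\mathcal N/a\quad\text{almost everywhere},\qquad m_k\uparrow1.\tag{5}$$

**Algorithm 3.1.** Call $Z(a)$ and return $(0,0)$ if the answer is zero. Otherwise set $k=1$.

1. Draw a fresh $2^k$-grid, with sum $T$, and a fresh uniform $V$ on $(0,1)$. Compute both $\ell_{k-1}$ and $\ell_k$ from this grid.
2. If $V\le m_{k-1}$, return to step 1.
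3. If $V>m_k$, increase $k$ by one and return to step 1.
4. Otherwise draw $W$ from the step density proportional to $\ell_k-\ell_{k-1}$, and output $(T,e^W)$.

**Theorem 3.1.** *For every subordinator, Algorithm 3.1 stops almost surely and its output has the law of the pair (1).*

*Proof.* Condition on a nonzero first answer. Define

$$\mu_k(\cdot)=\mathbb E^+\int1\{(T,e^w)\in\cdot\}\,\ell_k(w)dw,\qquad q_k=1-\mathbb E^+m_k.$$

We show by induction that stage $k$ is reached with probability $q_{k-1}$. This holds for $k=1$. If $q_{k-1}=0$, no further stage is reached and $\mu_j=\mu_{k-1}$ for all $j\ge k$.

Otherwise, one pass through stage $k$ produces an output with sub-probability law $\mu_k-\mu_{k-1}$, advances with probability $q_k$, and repeats with probability $1-q_{k-1}$. Summing the geometric series of repetitions gives a factor $1/q_{k-1}$, which cancels the probability of reaching the stage. So stage $k$ contributes $\mu_k-\mu_{k-1}$ to the output law, and stage $k+1$ is reached with probability $q_k$.

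By (5) and Proposition 3.1, $q_k\to0$ and $\mu_k$ increases to the law of (1) given $T>0$. ∎

**Remark 3.** Obtaining exact draws from convergent bounds is an old device; see the series method in Devroye (1986). Here the bounds come from the increments themselves, and no upper bound on $\mathcal N$ is needed because its integral is known.

## 4 General kernels

A general kernel has no counterpart of the identity $x'=-1$. We replace it with a comparison of probabilities.

**Theorem 4.1.** *Every kernel has a universal sampler over the infinite activity subordinators. Every kernel of rank one has a universal sampler over all subordinators.*

The idea is to treat the entries of a fine grid as if they were the jumps. This is misleading when many small jumps fall in one cell. We show that such an accident is much less likely than those same jumps producing the proposed output through (2). The resulting errors are then small in relative terms, and later stages can correct them.

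### 4.1 Densities of mean functionals

Rescale time so that $a=1$. After an affine change of coordinates, we may assume that $g$ has rank $d$, that $\int_0^1g=0$, and that $|g|\le1$. The vectors $g'(s)$ span $\mathbb R^d$. Hence the analytic function $\det(g'(s_1),\dots,g'(s_d))$ is nonzero almost everywhere.

Let $\nabla=\{p_1\ge p_2\ge\dots\ge0:\sum p_i\le1\}$ be Kingman's simplex, which is compact in the supremum norm $\|\cdot\|$. Put

$$\nabla_*=\Big\{p\in\nabla:\sum p_i=1,\ p_d>0\Big\}.$$

In both cases of Theorem 4.1, the normalized jumps lie in $\nabla_*$ almost surely on $\{T>0\}$.

For fixed $p\in\nabla$, define $M_p$ by (2). With $\chi_i$ iid uniform on $\{1,\dots,n\}$, let $z^n(p)\in\nabla$ be the decreasing rearrangement, padded with zeros, of

$$\frac1n+\sum_ip_i\Big(1\{\chi_i=l\}-\frac1n\Big),\qquad l=1,\dots,n.$$

For $p\in\nabla_*$ these are the cell masses when index $i$ is placed in cell $\chi_i$. So $z^n(p)$ has the law of a ranked, normalized $n$-grid given $(T,p)$. Since $\sum(p_i-q_i)^2\le2\|p-q\|$, both $M_p$ and $z^n(p)$ are continuous in probability on $\nabla$.

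Define

$$f_0(p,y)=\sum_u\big|\det(p_1g'(u_1),\dots,p_dg'(u_d))\big|^{-1},$$

summing over those $u\in(0,1)^d$ with $\sum_{i\le d}p_ig(u_i)=y$ at which the determinant is nonzero. Set

$$f(p,y)=\mathbb E f_0\Big(p,\ y-\sum_{i>d}p_ig(U_i)\Big).$$

By change of variables, $f(p,\cdot)$ is a density of $M_p$ when $p_d>0$. It is zero when $p_d=0$. The implicit function theorem shows that $f_0$ is lower semicontinuous on $\nabla\times\mathbb R^d$, and Fatou's lemma shows the same for $f$.

**Lemma 4.1.** *Let $f(q,y^*)>0$. There are $\eta,c\in(0,1)$ with the following property. Let $p\in\nabla_*$ and $k\ge1$. Suppose the indices can be placed in finitely many cells so that*

*(i) the ranked cell masses $z$ satisfy $\|z-q\|<\eta$, and*

*(ii) the indices $i>k$ contribute mass at most $\eta$ to each cell.*

*Then $f(p,y)\ge c^k$ for almost every $y$ with $|y-y^*|<\eta$.*

*Proof.* Since $f(q,y^*)>0$, there are $s_l\in(0,1)$ with $y^*=\sum_lq_lg(s_l)$ such that the matrix $\Lambda=(q_1g'(s_1),\dots,q_dg'(s_d))$ is invertible. Let $\sigma$ be its least singular value. Make the following choices in order.

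- Take $b>0$ such that, for $l\le d$, the interval $[s_l-2b,s_l+2b]$ lies in $(0,1)$ and $|g'-g'(s_l)|\le\sigma/(4d)$ on it. Put $\delta=\sigma b/10$.
- Take an integer $L\ge\max(d,2/\delta^2)$ with $\sum_{l>L}q_l\le\delta$.
- Take $w\in(0,b]$ such that, for $l\le L$, the interval $[s_l-w,s_l+w]$ lies in $(0,1)$ and $|g-g(s_l)|\le\delta$ on it.
- Take $\eta>0$ with $2\eta<q_d$, $3L\eta\le\delta$ and $2\eta\sup|g'|\le\sigma/(4d)$.

Fix a placement satisfying (i) and (ii). For $l\le L$, let $G_l$ be the set of indices $i\le k$ in the $l$th heaviest cell, adding empty cells if necessary. The mass of $G_l$ is within $2\eta$ of $q_l$. In particular $G_1,\dots,G_d$ are nonempty.

Let $R$ be the part of $M_p$ coming from indices outside $\bigcup_{l\le L}G_l$. Those lying in the $L$ heaviest cells have total mass at most $L\eta$. Each of the others has $p_i\le1/L$, so their contribution has second moment at most $1/L\le\delta^2/2$. Hence

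$$\mathbb P(|R|\le L\eta+\delta)\ge\tfrac12.$$

Now change variables. For $l\le d$ and $i\in G_l$, write $U_i=s_l+u_l+V_i$, with $V_i=0$ for one chosen member of $G_l$. For $d<l\le L$ and $i\in G_l$, write $U_i=s_l+V_i$. The Jacobian is one, and there are at most $k$ free variables $V_i$.

Fix values with all $|V_i|\le w$ and $|R|\le L\eta+\delta$, and regard $M_p$ as a function $\Psi(u)$ on the ball $|u|\le b$. Each column of $D\Psi$ is within $\sigma/(2d)$ of the corresponding column of $\Lambda$, so $D\Psi-\Lambda$ has operator norm at most $\sigma/2$. Moreover,

$$|\Psi(0)-y^*|\le\delta+2L\eta+\delta+(L\eta+\delta)\le4\delta.$$

The four terms account for the $V_i$, the masses of the $G_l$, the tail of $q$, and $R$.

If $|y-y^*|<\eta$, then $|y-\Psi(0)|\le5\delta=\sigma b/2$. The map $u\mapsto u+\Lambda^{-1}(y-\Psi(u))$ is then a contraction of the ball into itself, so $y$ lies in the range of $\Psi$. Also $|\det D\Psi|\le Q:=\max(1,\sup|g'|)^d$. Thus $|\Psi^{-1}(S)|\ge|S|/Q$ for every Borel set $S\subset\{|y-y^*|<\eta\}$.

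Integrating over the $V_i$ and over the independent variable $R$, and using $2w\le1$, gives

$$\mathbb P(M_p\in S)\ge\frac{(2w)^k}{2Q}\,|S|.$$

We may therefore take $c=w/Q$. ∎

**Lemma 4.2.** *Let $\mathcal C$ be a compact subset of $\{f>0\}$ and let $\epsilon\in(0,1/2)$. There is an $n$ such that, for every $p\in\nabla_*$, the vector $z=z^n(p)$ satisfies $\mathbb P(\|z-p\|>\epsilon)\le\epsilon$ and*

$$\mathbb P\big(\|z-p\|>\epsilon,\ (z,y)\in\mathcal C\big)\le\epsilon f(p,y)\quad\text{for almost every }y.$$

*Proof.* Cover $\mathcal C$ by finitely many sets $\{\|z-q\|<\eta,\ |y-y^*|<\eta\}$ from Lemma 4.1. Let $c\in(0,1)$ be no larger than any of their constants, and let $\beta>0$ be no larger than $\epsilon$ or any of their radii. Put $k_0=\lceil4/\beta\rceil$. For a placement of the indices, let $\kappa$ be the least $k\ge k_0$ such that the indices $i>k$ contribute at most $\beta$ to each cell.

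For a given cell $l$, the sum $\sum_{i>k}kp_i1\{\chi_i=l\}$ has independent terms in $[0,1]$ and mean at most $k/n$. For $k\ge k_0$ and $n\ge(e/\beta)^2$, Chernoff's bound therefore gives

$$\mathbb P(\kappa>k)\le n\Big(\frac e{n\beta}\Big)^{\beta k}\le n^{-\beta k/4}.\tag{6}$$

Suppose that $\kappa=k_0$ and the first $k_0$ indices lie in distinct cells. Then $z_i\in[p_i,p_i+\beta]$ for $i\le k_0$, while $z_i,p_i\in[0,\beta]$ for $i>k_0$. So $\|z-p\|\le\epsilon$. Consequently

$$\mathbb P(\|z-p\|>\epsilon)\le(k_0^2+1)/n.$$

Combining this with (6), we can choose $n$, independently of $p$, so that

$$\mathbb P(\|z-p\|>\epsilon,\ \kappa\ge k)\le\epsilon c^k\qquad\text{for all }k\ge k_0.\tag{7}$$

The case $k=k_0$ gives the first assertion.

For the second, fix $p$ and $y$. If no placement has $(z,y)\in\mathcal C$, there is nothing to prove. Otherwise let $k$ be the least value of $\kappa$ among such placements. By (7), the probability in question is at most $\epsilon c^k$. By Lemma 4.1, $c^k\le f(p,y)$ unless $y$ lies in one of countably many null sets, indexed by $k$ and the members of the cover. ∎

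### 4.2 A positive decomposition

**Proposition 4.1.** *There are integers $n_j$ and continuous functions $K_j\ge0$ on $\nabla\times\mathbb R^d$, depending only on $g$, with $\int K_j(z,y)dy\le1/2$, such that*

$$F_j(p,y)=\sum_{i\le j}\mathbb E K_i(z^{n_i}(p),y)$$

*satisfies, for every $p\in\nabla_*$ and almost every $y$,*

$$F_j(p,y)\le(1-4^{-j})f(p,y),\qquad F_j(p,y)\uparrow f(p,y).\tag{8}$$

*Proof.* By lower semicontinuity, there are continuous compactly supported functions $0\le\varphi_j\uparrow f$. Start with $F_0=0$. Given a continuous compactly supported $F_{j-1}$ satisfying the inequality in (8), set

$$K_j=\tfrac12\big(\varphi_j-F_{j-1}-1/j\big)^+.$$

Then $K_j\le f/2$, and $K_j$ vanishes outside the compact set $\mathcal C=\{\varphi_j\ge1/j\}\subset\{f>0\}$.

Choose $\epsilon\in(0,1/2)$ so that $\epsilon\sup K_j\le4^{-j}$, and so that $\varphi_j-F_{j-1}$ changes by at most $1/j$ when its first argument moves by at most $\epsilon$. Take $n_j$ from Lemma 4.2. The resulting $F_j$ is continuous and compactly supported.

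On the event $\|z-p\|\le\epsilon$, for almost every $y$,

$$\tfrac12(\varphi_j-F_{j-1}-2/j)^+(p,y)\le K_j(z,y)\le\tfrac12(f-F_{j-1})(p,y).$$

By Lemma 4.2, this event has probability at least $1/2$, and its complement contributes at most $4^{-j}f(p,y)$ to $\mathbb EK_j(z,y)$. Hence, at $(p,y)$,

$$\tfrac14(\varphi_j-F_{j-1}-2/j)^+\le F_j-F_{j-1}\le\tfrac12(f-F_{j-1})+4^{-j}f.$$

The upper bound gives $f-F_j\ge\frac12\,4^{1-j}f-4^{-j}f=4^{-j}f$, which completes the induction.

Thus $F_j$ increases to some $F\le f$, and $F_j-F_{j-1}\to0$ almost everywhere. Passing to the limit in the lower bound gives $F=f$ almost everywhere. ∎

*Proof of Theorem 4.1.* Define a *trial of type $j$* as follows. Draw an $n_j$-grid, with sum $T$ and ranked normalized entries $z$. Declare success with probability $\int K_j(z,y)dy$. On success, draw $y$ with density proportional to $K_j(z,\cdot)$ and propose $(T,Ty)$.

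Let $\nu_j$ be the sub-probability law of the proposal and $\pi_j$ its mass. By (2) and (8), $\sum_j\nu_j$ is the law of $(T,Z(g))$ given $T>0$. Moreover,

$$\sigma_j:=\pi_1+\dots+\pi_j\le1-4^{-j}.$$

A trial whose type is uniform on $\{1,\dots,j\}$ succeeds with probability $\sigma_j/j$. By section 2.3, we can therefore toss a Bernoulli$(\sigma_j)$ coin.

Start at stage $1$. At stage $j$, repeatedly choose one of two actions with equal probabilities:

- run a trial of type $j$, and output its proposal if it succeeds;
- toss a Bernoulli$(\sigma_j)$ coin, and pass to stage $j+1$ if it shows zero.

The two exits have odds $\pi_j:(1-\sigma_j)$, and these weights sum to $1-\sigma_{j-1}$, where $\sigma_0=0$. By induction, stage $j$ is reached with probability $1-\sigma_{j-1}$ and contributes $\nu_j$ to the output law. Since $\sigma_j\to1$, the sampler stops almost surely and is exact. ∎

**Remark 4.** Theorem 4.1 is an existence result. The $n_j$ come from compactness arguments, and we do not propose this construction for numerical use.

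## 5 What is special about positive OU models

Both negative results rest on one observation: a sampler cannot be certain that an increment contains only one jump. Arguments of this kind, which reproduce a finite run under another parameter, are standard for Bernoulli factories.

**Lemma 5.1.** *Let $X$ be a subordinator and let $\Pi,\Pi'$ be unit Poisson processes, all independent. Fix $b\in\{-1,1\}$ and put*

$$Z_t=X+b\big(t\Pi+(1-t)\Pi'\big),\qquad t\in\mathbb R.$$

*Suppose a sampler stops almost surely on $Z_1$. Then there is a measure $\nu$, with the same null sets as its output law on $Z_1$, that is dominated by its output law on $Z_t$ for every $t$.*

*Proof.* Run the sampler on every $Z_t$ with the same seed, reading consecutive increments. Let $G$ be the event that $\Pi$ and $\Pi'$ have equal increments over each interval used in the run on $Z_1$. That run uses finitely many intervals and is independent of $\Pi'$. So $G$ has positive conditional probability given the seed, $X$ and $\Pi$. On $G$ all the runs coincide. Take $\nu(S)=\mathbb P(G,\ \text{output}\in S)$. ∎

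**Theorem 5.1.**

*(i) A kernel of rank at least two has no universal sampler over the compound Poisson subordinators.*

*(ii) No kernel has a universal sampler over differences of independent subordinators. This remains true if the class is restricted to finite activity, or to infinite activity.*

*Proof.* Let $U,U'$ be independent and uniform on $(0,a)$. Since $g$ is analytic and nonconstant, $g(U)$ has no atoms.

(i) Suppose a universal sampler exists. Apply Lemma 5.1 with $X=0$ and $b=1$, and let $\Gamma=g([0,a])$. The process $Z_1$ has exactly one jump in $(0,a]$ with positive probability, so $c=\nu(\{1\}\times\Gamma)>0$.

For irrational $t\in(0,1)$, the equation $Z_t(a)=1$ forces $\Pi(a)=\Pi'(a)=1$. Exactness on $Z_t$ therefore implies

$$\mathbb P\big(tg(U)+(1-t)g(U')\in\Gamma\big)\ge c.\tag{9}$$

Every line meets $\Gamma$ in a finite set. Indeed, some affine function vanishes on the line but not on all of $\Gamma$, and its composition with $g$ has finitely many zeros. Since $g(U)\ne g(U')$ almost surely, the left side of (9) has integral zero over $t\in(0,1)$. This is a contradiction.

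(ii) Suppose a universal sampler exists. Take $b=-1$, and let $X$ be zero or a Gamma process according to the class considered. Since $\mathbb P(Z_1(a)<0)>0$, there is a bounded set $S\subset(-\infty,0)\times\mathbb R^d$ with $\nu(S)>0$.

If $(Z_t(a),Z_t(g))\in S$, then $\Pi$ or $\Pi'$ has a jump in $(0,a]$. On that event $\Pi(g)\ne\Pi'(g)$ almost surely, so $|Z_t(g)|\to\infty$ as $t\to\infty$. Hence $\mathbb P((Z_t(a),Z_t(g))\in S)\to0$. This contradicts the lower bound $\nu(S)$. ∎

Consider now a moving average volatility $v(t)=\int_0^tk(t-s)Z(ds)$, where $k$ is analytic on a neighbourhood of $[0,\infty)$ and not identically zero. Let $K(t)=\int_0^tk$. The contribution of the period $(0,a]$ to the integrated variances at times $t_1,\dots,t_d\ge a$ is $Z(g)$, where

$$g(s)=\big(K(t_1-s),\dots,K(t_d-s)\big).\tag{10}$$

**Corollary 5.1.** *All the kernels (10) have universal samplers over all subordinators if and only if $k(t)=ce^{-\lambda t}$ for some constants $c$ and $\lambda$.*

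*Proof.* By Theorems 4.1 and 5.1, the condition is that every kernel (10) has rank one. Equivalently, $k(t-s)=c(t)k(a-s)$ for all $t\ge a$ and $s\in[0,a]$. Exponentials have this property. Conversely, differentiate in $s$ at a point where $k(a-s)\ne0$. This gives $k'=-\lambda k$ on a half line, and hence everywhere by analyticity. ∎

**Remark 5.** The case $\lambda>0$ is the OU model, and $\lambda=0$ is the model of Dykstra and Laud (1981). These are the two Gamma driven models that James (2006, section 3.8) identifies as tractable. Corollary 5.1 characterizes the exponential family of kernels containing them without reference to the Gamma law.

## 6 The cost of not knowing the subordinator

### 6.1 A lower bound

**Theorem 6.1.** *Every sampler of (1) that is universal over the compound Poisson subordinators has $\mathbb EN=\infty$ when $\rho(dx)=e^{-x}dx$.*

*Proof.* Let $\mathbb P$ refer to this $\rho$. The positive constants below depend only on $a$. For small $\delta$, put

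$$S=\{(t,y):1\le t<2,\ y\ge(1-\delta)t\}.$$

Let $J$ be the number of jumps in $(0,a]$. The event $J=1$ shows that $\mathbb P((T,Y)\in S)\ge c\delta$. We claim that

$$\epsilon(\delta):=e^a\,\mathbb P((T,Y)\in S,\ J\ge2)\le C\delta^2\log(1/\delta).$$

Given $J=j\ge2$, the unranked normalized jumps $p_i$ are Dirichlet$(1,\dots,1)$, and each has density at most $j$. Membership of $S$ requires $p_i(1-e^{-(a-U_i)})\le\delta$ for every $i$. Given the $p_i$, these events are independent, with probabilities at most $\min(1,C\delta/p_i)$. Use the largest weight, which is at least $1/j$, and one of $p_1,p_2$ different from it. This gives the bound

$$2Cj^2\delta\int_0^1\min(1,C\delta/u)\,du,$$

and averaging over $j$ proves the claim.

Partition $[1,2)$ into $2^m$ equal intervals $B$, where $m\ge2$. Let $\mathbb P_B$ refer to the process with all jumps of size in $B$ deleted. On $(0,a]$ its law is that of the original process conditioned on an event of probability at least $e^{-a}$. Under $\mathbb P_B$, a total in $B$ requires at least two jumps. Writing $O=(\hat T,\hat Y)$ for the output, exactness gives

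$$\sum_B\mathbb P_B(O\in S,\ \hat T\in B)\le\epsilon(\delta).\tag{11}$$

*Step 1: an output in $S$ usually copies a single jump.* If the calls cover no jump of size in $B$, deleting such jumps leaves the run unchanged. A run covers finitely many jumps. Letting $m\to\infty$ in (11) therefore gives

$$\mathbb P(O\in S,\ \hat T\text{ is not the size of a covered jump})\le\epsilon(\delta).$$

Given the seed and the answers, the jump sizes within a call containing two or more jumps have atomless laws. Almost surely none of them equals $\hat T$.

Let $G$ be the event that $O\in S$ and $\hat T$ is the answer to a call containing exactly one jump. We have shown that $\mathbb P(G)\ge c\delta/2$ for small $\delta$. Nonzero answers are almost surely distinct, so that call is unique. Let $H$ be its length.

*Step 2: that call must be short.* Let $G_B$ be the part of $G$ on which $\hat T\in B$ and no other call has a jump or an answer in $B$. Up to null sets, $\bigcup_BG_B$ increases to $G$ as $m\to\infty$.

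Under $\mathbb P$, a call of length $h$ contains a single jump, of size $y\in B$, with density $he^{-h}e^{-y}$. Under $\mathbb P_B$, it contains exactly two jumps with sum $y$ with density at least

$$\tfrac12h^2e^{-h}e^{-y}(y-2|B|)\ge\tfrac h4\cdot he^{-h}e^{-y}.$$

For the other calls, any outcome with no jump in $B$ is at least as likely under $\mathbb P_B$ as under $\mathbb P$. On $G_B$ the answers identify the special call, since it alone has its answer in $B$. Multiplying the transition kernels along the run gives

$$\mathbb E[H/4;G_B]\le\mathbb P_B(O\in S,\ \hat T\in B).$$

Summing over $B$ and letting $m\to\infty$ yields $\mathbb E[H;G]\le4\epsilon(\delta)$.

*Step 3: counting calls.* By Markov's inequality, $\mathbb P(G,\ H\le\eta)\ge c\delta/4$ for $\eta=C'\delta\log(1/\delta)$ with $C'$ large enough. A call of length $h$ contains a jump with probability at most $h$. If $h_1,\dots,h_N$ are the lengths called, it follows that

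$$\mathbb E\sum_{i\le N}h_i1\{h_i\le\eta\}\ge\frac{c'\eta}{\log(1/\eta)}$$

for all small $\eta$. The integral of the left side against $\eta^{-2}d\eta$ over $(0,\infty)$ is $\mathbb EN$. The corresponding integral of the right side diverges at zero. ∎

### 6.2 Upper bounds

For $0<\gamma<1$, let $S_\gamma=\sum_ip_i^\gamma\ge1$, with $p$ as in section 2.2. A *bridge draw* splits an increment already drawn into the increments over the two halves of its interval, according to their conditional law.

**Proposition 6.1.**

*(i) If $\mathbb E^+S_\gamma<\infty$, then Algorithm 3.1 has $\mathbb EN^s<\infty$ for $0<s<(1-\gamma)/(2-\gamma)$.*

*(ii) If $\mathbb E^+S_\gamma^2<\infty$ for some $\gamma<1/2$, then (1) can be sampled exactly from one copy of $Z(a)$ and a number of bridge draws with finite mean. The procedure depends on neither $\rho$ nor $\gamma$.*

*Proof.* Form a partition $\mathcal Q_k$ by repeatedly bisecting every cell of level less than $k$ whose mass exceeds $2^{-k}T$. These partitions become finer as $k$ increases. At any one level, $\sum_I(Z(I)/T)^\gamma\le S_\gamma$. So for $k\ge1$, the number of cells of $\mathcal Q_k$ satisfies

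$$n_k\le2kS_\gamma2^{k\gamma}.$$

Every cell has $\min(|I|/a,\,Z(I)/T)\le2^{-k}$. Hence $\sum_I|I|Z(I)/T\le2a2^{-k}$, and every bracket has width at most $2ae^a2^{-k}$. Thus $|B_I\setminus\underline B_I|\le C2^{-k}$ for each of the $n_k-1$ bisected intervals.

By Proposition 3.1, (3) and (4), the remaining $B_I$ have total length

$$\sum_{I\in\mathcal Q_k}(|I|-|D_I|)\le\sum_{I\in\mathcal Q_k}\min\big(|I|,\,e^{2a}Z(I)/T\big)\le Cn_k2^{-k}.$$

The full partition of level $k$ refines $\mathcal Q_k$. Therefore

$$1-m_k\le1-m_{\mathcal Q_k}\le CkS_\gamma2^{-k(1-\gamma)}.\tag{12}$$

For (i), (12) gives $q_k\le Ck2^{-k(1-\gamma)}$. After a nonzero first answer, stage $k$ is reached with probability $q_{k-1}$. It then uses on average $2^k/(q_{k-1}\mathbb P(T>0))$ calls. Subadditivity and Jensen's inequality give

$$\mathbb EN^s\le1+C\sum_k2^{ks}q_{k-1}^{1-s},$$

which is finite in the stated range.

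For (ii), suppose $T>0$. Draw one uniform $V$ and refine one path through $\mathcal Q_1,\mathcal Q_2,\dots$. At the first $k$ with $V\le m_{\mathcal Q_k}$, draw $W$ with density proportional to $\ell_{\mathcal Q_k}-\ell_{\mathcal Q_{k-1}}$ and output $(T,e^W)$. By (12), $W$ has density $\mathcal N/a$ given the path, so the output is exact by Proposition 3.1. The expected number of bridge draws is at most

$$\sum_k\mathbb E^+\big[n_k(1-m_{\mathcal Q_{k-1}})\big]\le C\,\mathbb E^+S_\gamma^2\sum_kk^22^{-k(1-2\gamma)}<\infty.\qquad∎$$

**Remark 6.** For compound Poisson $Z$, $S_\gamma$ is at most the number of jumps, so (ii) applies. Bridge draws therefore remove the obstruction in Theorem 6.1. We have not determined whether a sampler using independent increments, and required to be exact only for infinite activity subordinators, can have finite expected cost throughout that class.

## 7 Examples

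Writing $J_i=Tp_i$, we have

$$S_\gamma\le\#\{i:J_i>1\}+T^{-\gamma}\sum_{J_i\le1}J_i^\gamma.$$

If $\int_0^1x^\gamma\rho(dx)<\infty$, the last sum has all moments. By Hölder's inequality, $\mathbb ES_\gamma^2$ is then finite as soon as $\mathbb ET^{-q}<\infty$ for some $q>2\gamma$.

### 7.1 OU-FGGC

The finite GGC class of James (2006) has $\psi(\omega)=\theta\int\log(1+\omega x)H(dx)$, for a probability measure $H$ on $(0,\infty)$. Here $\rho(dx)\le\theta x^{-1}dx$, and $\psi(\omega)\ge c\log\omega$ for large $\omega$, so $T$ has a finite negative moment. Proposition 6.1 applies for all small $\gamma$. In particular $\mathbb EN^s<\infty$ for $s<1/2$.

When $H$ is the Arcsine law, $Z(h)$ is distributed as the product of independent Gamma$(\theta h)$ and Beta$(\theta h+\frac12,\theta h+\frac12)$ variables (Cifarelli and Melilli, 2000; James, 2006, section 9.4). Algorithm 3.1 then produces the joint pair from Gamma, Beta and uniform variables alone.

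### 7.2 Stable, tempered stable and Inverse Gaussian models

Let $Z$ be stable or exponentially tempered stable of index $\alpha\in(0,1)$, possibly with an independent compound Poisson subordinator added. This includes the process driving the IG-OU model. All negative moments of $T$ are finite, and any $\gamma\in(\alpha,1)$ is admissible. Algorithm 3.1 thus samples the variance and the integrated variance jointly, with $\mathbb EN^s<\infty$ for $s<(1-\alpha)/(2-\alpha)$.

### 7.3 A non-OU moving average

James (2006, section 3.8) uses the weight $te^{-t}$ to show where the Gamma argument breaks down. It leads to the kernel $g(s)=(e^{-s},se^{-s})$, which has rank two. By Theorem 4.1, a single sampler handles this kernel for the Gamma process and for every other infinite activity subordinator. By Theorem 5.1, no sampler handles it for all compound Poisson subordinators.

## References

Barndorff-Nielsen, O. E. and Shephard, N. (2001). Non-Gaussian Ornstein–Uhlenbeck-based models and some of their uses in financial economics. *J. R. Stat. Soc. Ser. B* **63**, 167–241.

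Brill, P. H. and Posner, M. J. M. (1977). Level crossings in point processes applied to queues: single-server case. *Oper. Res.* **25**, 662–674.

Cifarelli, D. M. and Melilli, E. (2000). Some new results for Dirichlet priors. *Ann. Statist.* **28**, 1390–1413.

Devroye, L. (1986). *Non-Uniform Random Variate Generation.* Springer, New York.

Devroye, L. and James, L. F. (2011). The double CFTP method. *ACM Trans. Model. Comput. Simul.* **21**(2).

Duvignau, R. (2026). Sampling from an unknown uniform generator. arXiv:2612.39867.

Dykstra, R. L. and Laud, P. W. (1981). A Bayesian nonparametric approach to reliability. *Ann. Statist.* **9**, 356–367.

Hu, L., He, C., Kwok, Y. K. and Zhang, G. (2026). Simulation of stochastic volatility models via operator splitting schemes. arXiv:2609.21301.

Huber, M. (2016). Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.* **25**, 577–591.

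James, L. F. (2006). Laws and likelihoods for Ornstein Uhlenbeck-Gamma and other BNS OU stochastic volatility models with extensions. arXiv preprint, April 2006.

James, L. F., Kim, D. and Zhang, Z. (2013). Exact simulation pricing with Gamma processes and their extensions. arXiv:1310.6526.

Kallenberg, O. (1999). Ballot theorems and sojourn laws for stationary processes. *Ann. Probab.* **27**, 2011–2019.

Kawai, R. and Masuda, H. (2011). Exact discrete sampling of finite variation tempered stable Ornstein–Uhlenbeck processes. *Monte Carlo Methods Appl.* **17**, 279–300.

Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* **4**, 213–219.

Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* **15**, 93–115.

Pitman, J. (2018). Random weighted averages, partition structures and generalized arcsine laws. arXiv:1804.07896.

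Qu, Y., Dassios, A. and Zhao, H. (2021). Exact simulation of Ornstein–Uhlenbeck tempered stable processes. *J. Appl. Probab.* **58**, 347–371.

Takács, L. (1967). *Combinatorial Methods in the Theory of Stochastic Processes.* Wiley, New York.
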